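# The Effective Dimension of Unrestricted Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning fits $K$ atoms in $\mathbb R^d$ so that each signal is close to a linear combination of $s$ of them. Its generalization theory relies on incoherence of the atoms, or on a bound on the coefficients. Vainsencher, Mannor and Bruckstein [VMB11] asked for the effective dimension of the problem when neither is imposed, and whether it is still the number of parameters $dK$.

We answer this question. Under mild conditions on $d,K,s$, the metric entropy of the reconstruction error over all dictionaries is $\Theta\big(dK\log(1/\varepsilon)+Ks^2\log(eK/s)\big)$, with absolute constants. At fixed accuracy, the parameter count therefore gives the right entropy exactly when $s^2\log(eK/s)=O(d)$.

The sample size required for uniform convergence at fixed accuracy is $\Theta(Ks^2\log(eK/s))$. This can be of order $d^3$ for a model with $O(d^2)$ parameters. We also prove that the pseudo-dimension is $\Theta(dKs\log(eK/s))$.

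## 1 Introduction

Many signals $x\in\mathbb R^d$ have a short description in terms of a fixed collection of vectors (the 'atoms' $a_1,\dots,a_K$):

$$x\approx\sum_{j=1}^K z_ja_j,\qquad \|z\|_0\le s. \tag{1.1}$$

Dictionary learning selects the matrix $D=[a_1,\dots,a_K]$ by minimizing the average error in (1.1) over a training sample. The idea goes back to Olshausen and Field [OF97]. The popular K-SVD algorithm [AEB06] addresses precisely this formulation, with no constraint on $D$ beyond the normalization of its columns.

How large must the sample be before the training error of a dictionary can be trusted? The usual argument discretizes the $dK$ entries of $D$ and appeals to continuity of the error. Vainsencher, Mannor and Bruckstein [VMB11] obtained in this way a metric entropy bound $O(dK\log(s/\varepsilon))$ for nearly orthogonal atoms. Gribonval et al. [GJB+15] replaced near orthogonality by a restricted isometry condition. Maurer and Pontil [MP10] and Liu, Tao and Xu [LTX16] assume instead that the coefficients are bounded.

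Without such assumptions the error is discontinuous in $D$, and the argument breaks down. The concluding section of [VMB11] asks for the effective dimension of the unrestricted class. It leaves open that this dimension is the same as for incoherent dictionaries, while the upper bound noted there is proportional to $\binom Ks$. Counting sign patterns of polynomials, as in Goldberg and Jerrum [GJ95], improves the latter to $O(dKs\log(eK/s))$. Lower bounds inherited from vector quantization [BLL98] do not grow with $s$.

Write $L=\log(eK/s)$. We establish three results, each with matching upper and lower bounds.

**Metric entropy.** The entropy of the unrestricted class in the supremum norm is of order $dK\log(1/\varepsilon)+Ks^2L$. Ill-conditioning thus has an additive cost, which depends neither on the dimension nor on the accuracy.

**Generalization.** At fixed accuracy, order $Ks^2L$ samples are necessary and sufficient for uniform convergence. With fewer samples, a dictionary can have zero training error and constant test error, even when the data are exactly representable.

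**Pseudo-dimension.** The pseudo-dimension is of order $dKsL$. The sign pattern bound is therefore sharp, but it overestimates the sample size by a factor $d/s$.

## 2 A sparse re-parametrization

Throughout, $1\le s\le\min(d,K)$ and $\|\cdot\|$ is the Euclidean norm. Let $\Sigma_s\subseteq\mathbb R^K$ be the set of vectors with at most $s$ nonzero entries. The reconstruction error of $D\in\mathbb R^{d\times K}$ is

$$f_D(x)=\min_{z\in\Sigma_s}\|x-Dz\|,$$

and $\mathcal F$ is the class of all these functions on the unit ball of $\mathbb R^d$. They are $1$-Lipschitz, take values in $[0,1]$, and do not change when the atoms are rescaled.

Let $\mathcal I(D)$ be the family of sets $S\subseteq[K]$, $|S|\le s$, for which the submatrix $D_S$ has independent columns. This includes $S=\emptyset$. Then

$$f_D(x)=\min_{S\in\mathcal I(D)}\operatorname{dist}(x,\operatorname{span}D_S). \tag{2.1}$$

**Example 2.1** (Nearly parallel atoms). The atoms $e_1$ and $e_1+\tau u$ span a plane containing $u$, however small $\tau>0$ is. Hence no fixed precision on the entries of $D$ determines $f_D$, even approximately.

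**Example 2.2** (Hidden constraints). Let $D=\binom{A}{\tau W}$, and consider signals of the form $(x,0)$. As $\tau\to\infty$, the code is forced to satisfy $Wz=0$. An unrestricted dictionary can thus impose exact linear equations on its sparse codes.

To deal with these examples, we describe a dictionary by $4K$ signals that it represents, together with their codes. For a matrix $Z$ of full row rank, write $Z^\dagger=Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}$.

**Proposition 2.3.** *Every $D\in\mathbb R^{d\times K}$ can be written as $D=BZ^\dagger$, where $Z\in\mathbb R^{K\times4K}$ has rank $K$ and columns in $\Sigma_s$, and*

$$\|B\|_F\le3\sqrt K,\qquad \|Z^\dagger z\|\le\|Dz\|\ \text{ whenever }\operatorname{supp}z\in\mathcal I(D). \tag{2.2}$$

The proof is in Appendix B. By (2.2), the subspaces in (2.1) are stable under perturbations of $B$, so that $B$ can be rounded coarsely. All the ill-conditioning is carried by $Z$, which has only $4Ks$ nonzero entries.

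## 3 Entropy and generalization

Let $\mathcal H(\varepsilon)$ be the logarithm of the smallest size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\varepsilon$ in the supremum norm. Define the worst-case generalization gap

$$\mathcal G_n=\sup_P\ \mathbb E\sup_{D\in\mathbb R^{d\times K}}\Big|\int f_D\,\mathrm dP-\frac1n\sum_{i=1}^nf_D(x_i)\Big|,$$

where $P$ ranges over distributions on the unit ball and $x_1,\dots,x_n$ are i.i.d. from $P$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Our upper bounds hold for all parameters. The lower bounds use the following condition, in which $c_0>0$ is a sufficiently small absolute constant.

**Assumption** (Non-degeneracy). *We have $6\le s\le\min(d,K)/2$ and $48\le K\le e^{c_0d}$.*

Conditions of this kind are needed. For $s=K$ the problem reduces to fitting a single subspace. For fixed $d$ and $\varepsilon$ the entropy stays bounded as $K\to\infty$, since all the functions are $1$-Lipschitz.

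**Theorem 1.** *For $0<\varepsilon\le1/2$,*

$$\mathcal H(\varepsilon)\le C\big(dK\log(1/\varepsilon)+Ks^2L\big).$$

*Under non-degeneracy, for $0<\varepsilon\le1/144$,*

$$\mathcal H(\varepsilon)\ge c\big(dK\log(1/\varepsilon)+Ks^2L\big).$$

The answer to the question of [VMB11] therefore depends on the scale. As $\varepsilon\to0$, the unrestricted class has dimension of order $dK$. At fixed $\varepsilon$, its entropy exceeds the parameter count by a factor of order $1+s^2L/d$. The next result shows that the second term of the entropy is the one that governs generalization.

**Theorem 2.** *Let $\Lambda=\log\big(2+\min(d,n/K)/(sL)\big)$. For all $n\ge1$,*

$$\mathcal G_n\le C\sqrt{\frac{KsL\,(s+\Lambda^3)}{n}}.$$

*Under non-degeneracy,*

$$\mathcal G_n\ge c\min\Big\{1,\sqrt{\frac{Ks^2L}{n}}\Big\}.$$

Consequently, for $\varepsilon$ below an absolute constant, the sample size needed for $\mathcal G_n\le\varepsilon$ is $\Theta(Ks^2L/\varepsilon^2)$ whenever $\log^3\min(d,1/\varepsilon)=O(s)$. This covers every fixed $\varepsilon$, in every dimension allowed by the assumption. It also covers all small $\varepsilon$ once $s\ge\log^3d$. For instance, $K=2d$ and $s=\lfloor d/2\rfloor$ give $\Theta(d^3/\varepsilon^2)$ samples for $2d^2$ parameters.

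**Remark 3.1.** Both theorems hold for the square loss $f_D^2$, with different constants. The upper bounds transfer because squaring is $2$-Lipschitz on $[0,1]$. The lower bounds transfer because their proofs only compare zero error with error above a threshold.

## 4 Shattering

The lower bounds rest on the following statement, proved in Appendix C.

**Proposition 4.1.** *Under non-degeneracy, there are $N\ge\max(2,cKs^2L)$ unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with the following property. For every $T\subseteq[N]$, some dictionary $D$ satisfies*

$$f_D(x_i)=0\quad(i\in T),\qquad f_D(x_i)\ge1/2\quad(i\notin T).$$

Under the uniform distribution on these points, one dictionary has zero risk. Yet for every sample of size $n\le N/2$, another dictionary has zero training error and risk at least $1/4$.

The construction uses Example 2.2. Each of order $K$ atoms stores order $s$ words, each of order $sL$ bits. A code selects one of these atoms and guesses one of its words. Hidden linear equations ensure that the code is $s$-sparse only if the guess is right. The visible coordinates then display the address of one nonzero bit of that word.

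If no margin is required, each atom can store order $d$ words. Recall that $\operatorname{Pdim}(\mathcal F)$ is the largest number of pairs $(x_i,t_i)$ on which the indicators $\mathbf 1\{f_D(x_i)\le t_i\}$ realize all binary patterns.

**Theorem 3.** *We have $\operatorname{Pdim}(\mathcal F)\le C\,dKsL$. Under non-degeneracy, $\operatorname{Pdim}(\mathcal F)\ge c\,dKsL$.*

Theorems 1, 2 and 3 are proved in Appendices D, E and F.

## 5 Discussion

Three natural measures of complexity take different values for this problem: the number of parameters is $dK$, the pseudo-dimension is of order $dKsL$, and the sample size at fixed accuracy is of order $Ks^2L$. The conditioning assumptions of [VMB11, GJB+15] can be dropped from their sample bounds when $s^2L=O(d)$. They cannot be dropped when $s^2L$ exceeds $d$ by more than logarithmic factors. To our knowledge, neither the entropy bound nor a lower bound exceeding the parameter count was known.

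Several ingredients have precedents. Rothvoß [Rot13] counts extended formulations by passing to a well-conditioned subsystem before rounding. Proposition 2.3 plays a similar role, and combines optimal designs [KW60] with sparsification [BSS12]. Alon and Klartag [AK17] use randomized rounding to compress inner products. The random projection in Appendix E follows Fefferman, Mitter and Narayanan [FMN16]; see also [BLST23] for dimension reduction in subspace clustering. Those two works treat the subspaces as unrelated, whereas a dictionary generates exponentially many dependent ones.

Storing many bits in one real parameter is a classical device for VC lower bounds [BMM98], recently applied to losses defined by minimization [LNN26]. Related counting questions arise for real matroids [Alo86] and for polytopes with few vertices [VBP26]. The distinctive feature of Proposition 4.1 is that the stored bits are read with a constant margin, on unit vectors, by $1$-Lipschitz functions.

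Three questions remain open. $(1)$ Our lower bound concerns uniform convergence and the worst empirical risk minimizer. We do not determine the minimax excess risk, which a regularized learner might make smaller. $(2)$ We do not know whether the term $\Lambda^3$ in Theorem 2 is needed. It matters only when $s$ is small, $d$ is large and the accuracy is high. $(3)$ The dictionaries of Proposition 4.1 are very ill-conditioned, and it would be useful to know the exact trade-off between conditioning and entropy.

## References

[AEB06] M. Aharon, M. Elad, A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Trans. Signal Process.* 54 (2006).

[AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS* (2017).

[Alo86] N. Alon. The number of polytopes, configurations and real matroids. *Mathematika* 33 (1986).

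[BLL98] P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inform. Theory* 44 (1998).

[BLST23] M. S. Bucarelli, M. Larsen, C. Schwiegelshohn, M. Toftrup. On generalization bounds for projective clustering. *NeurIPS* (2023).

[BMM98] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10 (1998).

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).

[FMN16] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29 (2016).

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).

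[GJB+15] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. *IEEE Trans. Inform. Theory* 61 (2015).

[KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960).

[LNN26] T. Q. Le, A. T. Nguyen, V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406 (2026).

[LTX16] T. Liu, D. Tao, D. Xu. Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. *Neural Comput.* 28 (2016).

[MP10] A. Maurer, M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. *IEEE Trans. Inform. Theory* 56 (2010).

[OF97] B. Olshausen, D. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Res.* 37 (1997).

[Rot13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142 (2013).

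[VBP26] The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511 (2026).

[VMB11] D. Vainsencher, S. Mannor, A. Bruckstein. The sample complexity of dictionary learning. *J. Mach. Learn. Res.* 12 (2011).

[Wai19] M. Wainwright. *High-Dimensional Statistics.* Cambridge University Press (2019).

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).

## A Notations and standard results

We write $\mathbb R^S$ for the vectors of $\mathbb R^K$ supported in $S$. There are at most $(eK/s)^s=e^{sL}$ subsets of $[K]$ of size at most $s$. In particular, $\log K\le sL$. We use five known facts.

**(F1) Optimal designs** [KW60]. Let $\mathcal Z\subseteq\mathbb R^K$ be compact and spanning. There are finitely many $z_i\in\mathcal Z$ and weights $w_i>0$ such that $\Omega=\sum_iw_iz_iz_i^{\mathsf T}$ is invertible and $z^{\mathsf T}\Omega^{-1}z\le1$ on $\mathcal Z$, with equality at every $z_i$.

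**(F2) Sparsification** [BSS12]. If $\sum_iv_iv_i^{\mathsf T}=I_K$, there are $\sigma_i\ge0$, at most $4K$ of them nonzero, with $I_K\preceq\sum_i\sigma_iv_iv_i^{\mathsf T}\preceq9I_K$.

**(F3) Sign patterns** [War68; GJ95, Corollary 2.1]. A list of $Q\ge\nu$ polynomials of degree at most $k$ in $\nu$ real variables has at most $(8ekQ/\nu)^\nu$ sign vectors in $\{-,0,+\}^Q$. Hence the bound $(8ekQ)^\nu$ holds for every $Q\ge1$.

**(F4) Gaussian matrices** [DS01]. Let $G$ be a $k\times j$ matrix, $k\ge j$, with i.i.d. $\mathsf N(0,1/k)$ entries. With probability at least $1-2e^{-kt^2/2}$, all its singular values are within $\sqrt{j/k}+t$ of $1$.

**(F5) Symmetrization and chaining** [Wai19, Chapters 4–5]. Let $\mathcal M(\varepsilon)$ be the maximum, over samples of size $n$, of the size of a subset of $\mathcal F$ with pairwise empirical $L_2$ distances greater than $\varepsilon$. For $\alpha\in[0,1]$,

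$$\mathcal G_n\le C\alpha+\frac C{\sqrt n}\Big(1+\int_\alpha^1\sqrt{\log\mathcal M(\varepsilon)}\,\mathrm d\varepsilon\Big).$$

## B Proof of Proposition 2.3

Consider

$$\mathcal Z=\{z:\operatorname{supp}z\in\mathcal I(D),\ \|Dz\|\le1\}\cup\{e_j:De_j=0\}.$$

This is a finite union of bounded ellipsoids and points, so it is compact. It contains a nonzero multiple of each $e_j$, so it spans $\mathbb R^K$. All its elements lie in $\Sigma_s$ and satisfy $\|Dz\|\le1$.

Take $z_i,w_i,\Omega$ from (F1), and apply (F2) to $v_i=\sqrt{w_i}\,\Omega^{-1/2}z_i$. Let the columns of $Z$ be the nonzero vectors $\sqrt{\sigma_iw_i}\,z_i$, padded with zero columns to a total of $4K$. Then $\Omega\preceq ZZ^{\mathsf T}\preceq9\Omega$.

Set $B=DZ$. Since $ZZ^\dagger=I_K$, we have $D=BZ^\dagger$. The equality case in (F1) gives

$$\|B\|_F^2\le\sum_i\sigma_iw_i=\sum_i\sigma_iw_i\,z_i^{\mathsf T}\Omega^{-1}z_i=\operatorname{tr}(\Omega^{-1}ZZ^{\mathsf T})\le9K.$$

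For $z\in\mathcal Z$, we have $\|Z^\dagger z\|^2=z^{\mathsf T}(ZZ^{\mathsf T})^{-1}z\le z^{\mathsf T}\Omega^{-1}z\le1$. The second part of (2.2) follows by homogeneity. ∎

## C Proof of Proposition 4.1

### C.1 Lemmas

The first lemma shows that $s$ hidden coordinates suffice to impose any number of linear equations.

**Lemma C.1.** *Let $V\subseteq\mathbb R^K$ be a subspace, let $A:\mathbb R^K\to\mathbb R^{d-s}$ be linear, and set $\Gamma=A(V\cap\Sigma_s)$. There are dictionaries $D_\tau\in\mathbb R^{d\times K}$, $\tau>0$, such that for every $x\in\mathbb R^{d-s}$,*

$$f_{D_\tau}(x,0)\le\operatorname{dist}(x,\Gamma),\qquad\lim_{\tau\to\infty}f_{D_\tau}(x,0)=\operatorname{dist}(x,\Gamma).$$

*Proof.* Let $P$ be the orthogonal projector onto $V^\perp$. The finitely many spaces $P\mathbb R^S$, $|S|=s$, have dimension at most $s$. Hence a generic linear map $R:\mathbb R^K\to\mathbb R^s$ is injective on each of them. With $W=RP$, a vector $z\in\Sigma_s$ satisfies $Wz=0$ if and only if $z\in V$.

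Take $D_\tau=\binom A{\tau W}$. The inequality is immediate. For the limit, let $z\in\mathbb R^S$ be an optimal code for $(x,0)$. Comparison with the zero code gives $\|Wz\|\le\|x\|/\tau$. Write $z=z_0+z_1$, where $z_0$ is the orthogonal projection of $z$ onto $V\cap\mathbb R^S$. The map $W$ is injective on the orthogonal complement of $V\cap\mathbb R^S$ in $\mathbb R^S$. Therefore $\|z_1\|=O(1/\tau)$, uniformly over the finitely many $S$, and

$$f_{D_\tau}(x,0)\ge\|x-Az_0\|-\|Az_1\|\ge\operatorname{dist}(x,\Gamma)-O(1/\tau).\qquad∎$$

The second lemma bounds the number of generic equations that can hold by accident.

**Lemma C.2.** *Fix linear maps $\Delta_1,\dots,\Delta_q$ from a finite-dimensional space to $\mathbb R^m$, and finitely many affine subspaces of their domain. There are $g_1,\dots,g_q\in\mathbb R^m$ with the following property. If $\xi$ lies in one of these subspaces, of dimension $j$, then at most $j$ indices $b$ satisfy both $\Delta_b\xi\ne0$ and $\langle g_b,\Delta_b\xi\rangle=0$.*

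*Proof.* Fix one of the subspaces $\mathcal A$, of dimension $j$, and a set $J$ of $j+1$ indices. Consider the tuples $(\xi,(g_b)_{b\in J})$ such that $\xi\in\mathcal A$ and, for all $b\in J$, $\Delta_b\xi\ne0$ and $\langle g_b,\Delta_b\xi\rangle=0$. The $j+1$ equations have independent gradients in the variables $g_b$. These tuples therefore form a smooth manifold, possibly empty, of dimension

$$j+(j+1)(m-1)=(j+1)m-1.$$

Its projection onto the variables $(g_b)_{b\in J}\in\mathbb R^{(j+1)m}$ has measure zero. There are finitely many pairs $(\mathcal A,J)$, so almost every choice of $g_1,\dots,g_q$ works. ∎

### C.2 The construction

**Parameters.** Set

$$q=\lceil s/100\rceil,\qquad M=\lfloor K/12\rfloor,\qquad h=\big\lfloor\log_4(K/(12q))\big\rfloor.$$

Either $q=1$ or $q\le s/50$. In both cases non-degeneracy gives $3q+3\le s$ and $q\le K/48$. Thus $h\ge1$ and $q4^h\le K/12$. Since $K/(12q)\ge\max(4,K/(12s))$, we also have $h\ge cL$.

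**Test points.** The points are indexed by $\omega=(a,b,l,i)\in[M]\times[q]\times[q]\times[h]$. Their number is $N=Mq^2h\ge\max(2,cKs^2L)$.

Choose unit vectors $u_a$, $u'_b$, $u''_{l,i}$ in $\mathbb R^{d-s-1}$ with all pairwise inner products at most $1/100$ in absolute value. There are at most $K\le e^{c_0d}$ of them, so normalized random sign vectors work by Hoeffding's inequality. Put

$$r_\omega=(\sqrt2,\ u_a+u'_b+u''_{l,i})\in\mathbb R^{d-s},\qquad x_\omega=(r_\omega/\|r_\omega\|,\,0)\in\mathbb R^d.$$

Then $4.94\le\|r_\omega\|^2\le5.06$, and $|\langle r_\omega,r_{\omega'}\rangle|\le4.07$ for $\omega\neq\omega'$. Consequently $r_\omega/\|r_\omega\|$ is at distance more than $0.56$ from each line $\mathbb Rr_{\omega'}$ with $\omega'\ne\omega$. It is also at distance more than $0.56$ from the hyperplane $E_0$ on which the first coordinate vanishes.

Fix a set $T$ of indices $\omega$. By Lemma C.1 with $\tau$ large, it suffices to find $V$ and $A$ such that

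$$\bigcup_{\omega\in T}\mathbb Rr_\omega\ \subseteq\ A(V\cap\Sigma_s)\ \subseteq\ E_0\cup\bigcup_{\omega\in T}\mathbb Rr_\omega. \tag{C.1}$$

Encode $T$ by strings $w^{a,b,l}\in\{0,1\}^h$, where $w^{a,b,l}_i=1$ if and only if $(a,b,l,i)\in T$.

**Selections.** Consider vectors $\xi$ whose coordinates form $q+2$ groups:

- a row group $\xi^{\rm row}_a$, $a\in[M]$;
- a column group $\xi^{\rm col}_b$, $b\in[q]$;
- for each $l\in[q]$, a digit group $\xi^l_{w,i}$, where $w\in\{0,1\}^h$ and $i\in\{0\}\cup\{i'\in[h]:w_{i'}=1\}$.

Digit coordinates with $i\ne0$ are called *marked*. A digit group has at most $(h+1)2^h\le4^h$ coordinates, so $\xi$ has at most $M+q+q4^h\le K/4$ coordinates.

Call $\xi$ *balanced* if all groups have the same sum $t=t(\xi)$, and the marked coordinates also sum to $t$. Balanced vectors form a linear space. A *selection* is a balanced vector with $t=1$ and one nonzero entry per group. It chooses a row $a$, a column, strings $w_1,\dots,w_q$, and exactly one marked position $(l,i)$, at which $(w_l)_i=1$.

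**Checks.** For $b\in[q]$, let $\Delta_b\xi$ be the vector with coordinates

$$\xi^{\rm col}_{b'}\quad(b'\ne b),\qquad\qquad\sum_i\xi^l_{w,i}-\sum_{a:\,w^{a,b,l}=w}\xi^{\rm row}_a\quad(l\in[q],\ w\in\{0,1\}^h).$$

These linear maps have two properties.

(i) If $\xi$ is balanced with $t=1$, then $\Delta_b\xi=0$ for at most one $b$, because this equation forces $\xi^{\rm col}=e_b$.

(ii) A selection with row $a$ has $\Delta_b\xi=0$ if and only if its column is $b$ and $w_l=w^{a,b,l}$ for all $l$.

For each set of $q+2+j$ coordinates that meets every group, the vectors supported in that set with all group sums equal to $1$ form an affine space of dimension $j$. Apply Lemma C.2 to all these spaces, and define $y(\xi)\in\mathbb R^q$ by $y_b(\xi)=\langle g_b,\Delta_b\xi\rangle$.

**Codes.** Let $V$ be the space of vectors

$$z=\big(\xi,\ \xi,\ y(\xi),\ t(\xi)\mathbf 1_{s-3q-3},\ 0\big)\in\mathbb R^K,\qquad\xi\text{ balanced}.$$

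The first four blocks have total length at most $K/2+s\le K$, and the last block fills the remaining coordinates. Define $A$ from the first block by

$$Az=\Big(\sqrt2\sum_a\xi_a^{\rm row},\ \ \sum_a\xi^{\rm row}_au_a+\sum_b\xi^{\rm col}_bu'_b+\sum_{l,w}\sum_{i\ne0}\xi^l_{w,i}u''_{l,i}\Big).$$

### C.3 Verification of (C.1)

Let $z\in V\cap\Sigma_s$. If $t=0$, then $Az\in E_0$. Otherwise rescale so that $t=1$. Every group then has a nonzero entry, so $\|\xi\|_0=q+2+j$ for some $j\ge0$. If $n_0$ is the number of zero entries of $y(\xi)$, then

$$\|z\|_0=2(q+2+j)+(q-n_0)+(s-3q-3)=s+2j+1-n_0. \tag{C.2}$$

Sparsity requires $n_0\ge2j+1$. On the other hand, Lemma C.2 and (i) give $n_0\le j+1$. Hence $j=0$ and $n_0=1$.

Thus $\xi$ is a selection, and $y_b(\xi)=0$ for one index $b$. Lemma C.2 with $j=0$ shows that $\Delta_b\xi=0$. Let $a$ be the row and $(l,i)$ the marked position. By (ii), the column is $b$ and $w_i^{a,b,l}=1$. Therefore $\omega=(a,b,l,i)\in T$ and $Az=r_\omega$. This proves the second inclusion.

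Conversely, let $\omega=(a,b,l,i)\in T$. Select row $a$, column $b$, the strings $w^{a,b,1},\dots,w^{a,b,q}$, and the marked position $(l,i)$. Then $y_b(\xi)=0$ by (ii), so (C.2) gives $z\in\Sigma_s$. Since $Az=r_\omega$, the first inclusion follows. ∎

## D Proof of Theorem 1

### D.1 Lemmas

Fix $0<\eta\le1/10$.

**Lemma D.1.** *The family $\mathcal I(D)$ takes at most $\exp(CKs^2L)$ values as $D$ varies.*

*Proof.* Let $U$ be the span of $\ker D\cap\Sigma_s$. For $|S|\le s$ we have $U\cap\mathbb R^S=\ker D\cap\mathbb R^S$. Choose a basis $y_1,\dots,y_k\in\Sigma_s$ of $U$, where $k\le K$. Then $S\in\mathcal I(D)$ if and only if the Gram determinant of $y_1,\dots,y_k,(e_j)_{j\in S}$ is nonzero.

There are at most $(K+1)e^{KsL}$ choices for $k$ and the supports of the $y_i$. Given these, the determinants are at most $e^{sL}$ polynomials of degree at most $2K$ in at most $Ks$ variables. By (F3) they have at most $(16eKe^{sL})^{Ks}$ sign vectors. The claim follows from $\log K\le sL$. ∎

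**Lemma D.2.** *There is a set $\mathcal B\subseteq\mathbb R^{d\times4K}$ with*

$$\log|\mathcal B|\le CdK\log(1/\eta)+2KsL$$

*and the following property. For every factorization $D=BZ^\dagger$ as in Proposition 2.3, there is $B'\in\mathcal B$ such that $D'=B'Z^\dagger$ satisfies $\mathcal I(D)\subseteq\mathcal I(D')$ and*

$$\big|\operatorname{dist}(x,\operatorname{span}D_S)-\operatorname{dist}(x,\operatorname{span}D'_S)\big|\le2\eta\qquad(S\in\mathcal I(D),\ \|x\|\le1).$$

*Proof.* Let $\delta=\eta/(3\sqrt{d+sL})$. Let $\mathcal B$ consist of the matrices with entries in $\delta\mathbb Z$ and Frobenius norm at most $3\sqrt K+\delta\sqrt{4dK}$. A ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. Placing disjoint cubes of side $\delta$ around the points of $\mathcal B$ gives

$$|\mathcal B|\le\Big[\sqrt{2\pi e}\,\Big(\frac3{2\delta\sqrt d}+\frac32\Big)\Big]^{4dK}\le\Big[\frac C\eta\sqrt{1+\frac{sL}d}\,\Big]^{4dK}.$$

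The bound on $\log|\mathcal B|$ follows from $\log(1+u)\le u$.

Round each entry of $B$, independently and without bias, to one of its two neighbors in $\delta\mathbb Z$. The result $B'$ lies in $\mathcal B$. For unit vectors $u,v$, Hoeffding's inequality gives

$$\mathbb P\Big\{u^{\mathsf T}(B'-B)v>\delta\sqrt{2(d+sL)}\Big\}\le e^{-4(d+sL)}.$$

Let $u$ range over a $1/4$-net of the unit sphere of $\mathbb R^d$. Let $v$ range over $1/4$-nets of the unit spheres of the spaces $Z^\dagger\mathbb R^S$, $S\in\mathcal I(D)$. There are at most $9^{d+s}e^{sL}<e^{4(d+sL)}$ pairs, so some rounding avoids all these events.

For this rounding, the operator norm of $B'-B$ on each $Z^\dagger\mathbb R^S$ is at most $2\delta\sqrt{2(d+sL)}\le\eta$. By (2.2),

$$\|(D'-D)z\|\le\eta\|Dz\|\qquad(z\in\mathbb R^S,\ S\in\mathcal I(D)).$$

In particular, $D'_S$ is injective. Further, each vector of norm at most $1$ in one of the two spans is within $\eta/(1-\eta)\le2\eta$ of the other span. Applying this to the two projections of $x$ completes the proof. ∎

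**Lemma D.3.** *Fix $B'\in\mathbb R^{d\times4K}$. The rank $K$ matrices $Z\in\mathbb R^{K\times4K}$ with columns in $\Sigma_s$ can be partitioned into at most $\exp\{C(dK\log(1/\eta)+Ks^2L)\}$ classes with the following property. If $Z,\tilde Z$ are in the same class and $S\in\mathcal I(B'Z^\dagger)\cap\mathcal I(B'\tilde Z^\dagger)$, then the orthogonal projectors onto the spans of $(B'Z^\dagger)_S$ and $(B'\tilde Z^\dagger)_S$ differ by at most $\eta$ in operator norm.*

*Proof.* First partition according to the supports of the columns, which gives at most $e^{4KsL}$ parts. Within a part, $Z$ is described by at most $4Ks$ variables. The matrix $F=B'Z^{\mathsf T}\operatorname{adj}(ZZ^{\mathsf T})$ is a positive multiple of $B'Z^\dagger$, and its entries are polynomials of degree at most $2K$.

For $1\le|S|\le s$, set

$$p_S=\det(F_S^{\mathsf T}F_S),\qquad Q_S=F_S\operatorname{adj}(F_S^{\mathsf T}F_S)F_S^{\mathsf T}.$$

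Both have degree at most $4Ks$. When $F_S$ is injective, $p_S>0$ and the projector is $Q_S/p_S$, with entries in $[-1,1]$. Refine the partition according to the signs of the polynomials

$$(Q_S)_{ij}-\frac{k\eta}{d}\,p_S,\qquad1\le|S|\le s,\quad i,j\in[d],\quad k\in\mathbb Z,\ |k|\le\lceil d/\eta\rceil.$$

These signs determine each entry of the projector within $\eta/d$. They therefore determine the projector within $\eta$ in operator norm.

There are at most $3d^3e^{sL}/\eta$ polynomials. By (F3), the logarithm of the total number of classes is at most

$$4KsL+4Ks\log\big(96e\,Ks\,d^3e^{sL}/\eta\big)\le CKs\big(sL+\log d+\log(1/\eta)\big).$$

Finally, $s\log d\le s\sqrt d\le s^2+d$ and $s\le d$. ∎

### D.2 Upper bound

Take $\eta=\varepsilon/5$. For each $D$, fix a factorization from Proposition 2.3 and a matrix $B'$ from Lemma D.2. Record the family $\mathcal I(D)$, the matrix $B'$, and the class of $Z$ in Lemma D.3. By the three lemmas, the logarithm of the number of records is at most $C(dK\log(1/\varepsilon)+Ks^2L)$.

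Suppose that $D$ and $\tilde D$ have the same record. For $S\in\mathcal I(D)=\mathcal I(\tilde D)$ and $\|x\|\le1$, the distances from $x$ to $\operatorname{span}D_S$ and $\operatorname{span}\tilde D_S$ differ by at most $2\eta+\eta+2\eta=\varepsilon$. By (2.1), $\|f_D-f_{\tilde D}\|_\infty\le\varepsilon$. One dictionary per record therefore gives the required cover.

### D.3 Lower bound

Proposition 4.1 gives $2^N$ functions at pairwise distance at least $1/2$. Hence

$$\mathcal H(\varepsilon)\ge cKs^2L\qquad(\varepsilon<1/4). \tag{D.1}$$

Next, the unit ball of a subspace of dimension at most $s$ is covered by $(3/\varepsilon)^s$ balls of radius $\varepsilon$. A uniform point of the unit ball of $\mathbb R^d$ is therefore within $\varepsilon$ of that subspace with probability at most $(3/\varepsilon)^s(2\varepsilon)^d\le(12\varepsilon)^{d/2}$. Here we used $s\le d/2$.

Draw the columns of $D$ independently and uniformly from the unit ball. Since $f_D$ vanishes at each column, every fixed dictionary $D_0$ satisfies

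$$\mathbb P\{\|f_D-f_{D_0}\|_\infty\le\varepsilon\}\le\big(e^{sL}(12\varepsilon)^{d/2}\big)^K.$$

These probabilities sum to at least $1$ over an $\varepsilon$-cover. For $\varepsilon\le1/144$, this yields

$$\mathcal H(\varepsilon)+KsL\ge\tfrac14dK\log(1/\varepsilon).$$

By (D.1), the left side is at most $C\mathcal H(\varepsilon)$. Combining this with (D.1) proves the lower bound. ∎

## E Proof of Theorem 2

**Lemma E.1.** *For $0<\varepsilon\le1$,*

$$\log\mathcal M(\varepsilon)\le CK\min\{d,\,sL/\varepsilon^2\}\log(2/\varepsilon)+CKs^2L.$$

*Proof.* The bound with $d$ follows from $\log\mathcal M(\varepsilon)\le\mathcal H(\varepsilon/2)$.

For the other bound, let $\Pi$ be a $k\times d$ matrix with i.i.d. $\mathsf N(0,1/k)$ entries, where $k=\lceil C_1sL/\varepsilon^2\rceil$ and $C_1$ is a large absolute constant. Fix $D$ and a point $x$ of the unit ball. Let $\kappa$ be the largest value of $\big|\|\Pi v\|-1\big|$ over unit vectors $v$ in the spaces $\operatorname{span}(D_S,x)$, $|S|\le s$. By (F4), a union bound, and integration of the tail, $\mathbb E\kappa^2\le CsL/k$.

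For all $z\in\Sigma_s$, we have $\big|\|\Pi(x-Dz)\|-\|x-Dz\|\big|\le\kappa\|x-Dz\|$. Hence $|f_{\Pi D}(\Pi x)-f_D(x)|\le\kappa$. Let $x'$ be the projection of $\Pi x$ onto the unit ball of $\mathbb R^k$. Since $\|x'-\Pi x\|\le\kappa$, we get

$$|f_{\Pi D}(x')-f_D(x)|\le2\kappa.$$

Now fix a sample and a family of $\mathcal M(\varepsilon)$ functions that are separated by more than $\varepsilon$ on it. For $C_1$ large, Markov's inequality shows that each member $f_D$ satisfies

$$\frac1n\sum_{i=1}^n\big(f_{\Pi D}(x_i')-f_D(x_i)\big)^2\le\frac{\varepsilon^2}{16}$$

with probability at least $1/2$. Some $\Pi$ thus satisfies this for at least half of the family. The corresponding functions $f_{\Pi D}$ are more than $\varepsilon/2$ apart in the supremum norm on the unit ball of $\mathbb R^k$. Theorem 1, in dimension $k\ge s$ and at scale $\varepsilon/4$, bounds their number as claimed. ∎

**Upper bound.** Let $\varepsilon_*=e^{-\Lambda/2}$, and insert Lemma E.1 into (F5). The term $Ks^2L$ contributes at most $C\sqrt{Ks^2L}$ to the integral. On $[\varepsilon_*,1]$, the other term contributes at most

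$$C\sqrt{KsL}\int_{\varepsilon_*}^1\frac{\sqrt{\log(2/\varepsilon)}}{\varepsilon}\,\mathrm d\varepsilon\le C\sqrt{KsL\,\Lambda^3}.$$

If $n/K<d$, take $\alpha=\varepsilon_*\le\sqrt{KsL/n}$. Otherwise take $\alpha=0$. In that case $\varepsilon_*^2\le sL/d$, and the remaining part of the integral is at most

$$C\int_0^{\varepsilon_*}\sqrt{Kd\log(2/\varepsilon)}\,\mathrm d\varepsilon\le C\varepsilon_*\sqrt{Kd\Lambda}\le C\sqrt{KsL\Lambda}.$$

Since $\Lambda\ge\log2$, both cases give the stated bound.

**Lower bound.** Let $P$ be uniform on the $N$ points of Proposition 4.1. Let $n_i$ count the occurrences of the $i$-th point in the sample. The dictionary associated with $T=\{i:n_i\ge n/N\}$ has generalization gap at least

$$\frac12\sum_{i=1}^N\Big(\frac1N-\frac{n_i}n\Big)_+=\frac1{4n}\sum_{i=1}^N\Big|n_i-\frac nN\Big|.$$

The centered binomial variable $X=n_i-n/N$ has variance $\sigma^2\ge n/(2N)$, and $\mathbb EX^4\le\sigma^2+3\sigma^4$. By Hölder's inequality,

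$$\mathbb E|X|\ge\frac{\sigma^3}{(\mathbb EX^4)^{1/2}}\ge\frac12\min(\sigma^2,\sigma).$$

It follows that $\mathcal G_n\ge c\min(1,\sqrt{N/n})$. ∎

## F Proof of Theorem 3

**Upper bound.** We may assume that all thresholds are non-negative. By (2.1), $f_D(x)\le t$ if and only if some $S$ with $|S|\le s$ satisfies

$$\det\operatorname{Gram}(D_S)>0,\qquad\det\operatorname{Gram}(D_S,x)\le t^2\det\operatorname{Gram}(D_S).$$

This involves at most $2e^{sL}$ polynomials of degree at most $2s$ in the $dK$ entries of $D$. If $u\,dK$ pairs are shattered, with $u\ge1$, then (F3) gives $2^u\le32e\,s\,e^{sL}u$. Hence $u\le CsL$.

**Lower bound.** Keep $q,M,h$ from Section C.2. Let $k=d-s-6$, which is at least $d/4$ if $c_0$ is small. For $(a,b,l,i)\in[M]\times[k]\times[q]\times[h]$, define

$$r_{a,l,i}=(2,a,l,i),\qquad x_{a,b,l,i}=(r_{a,l,i},\,0,\,e_b)\in\mathbb R^4\times\mathbb R^2\times\mathbb R^k=\mathbb R^{d-s}.$$

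There are $Mkqh\ge c\,dKsL$ such points. Since $f_D$ is positively homogeneous, they and their thresholds can afterwards be rescaled to the unit sphere.

Index the binary digits of an integer in $[0,2^{qh})$ by pairs $(l,i)$, with place value $2^{h(l-1)+i-1}$. Given a set $T$ of indices, let $\theta_{ab}$ be the integer whose digit $(l,i)$ is $1$ exactly when $(a,b,l,i)\in T$.

Use balanced vectors $\xi$ as in Section C.2, but without the column group. Define the linear form

$$v(\xi)=\sum_{l,w,i}\xi^l_{w,i}\sum_{i'=1}^hw_{i'}2^{h(l-1)+i'-1}.$$

Over selections with row $a$ and marked position $(l,i)$, the value $v$ ranges over exactly those integers in $[0,2^{qh})$ whose digit $(l,i)$ is $1$.

For $\delta>0$, let $V$ consist of the vectors

$$z=(\xi,\ \xi,\ \zeta,\ t\mathbf 1_{s-2q-3},\ 0),\qquad\xi\text{ balanced},\quad\zeta\in\mathbb R^M,\quad\sum_a\zeta_a=t+\delta v(\xi).$$

The first four blocks have total length at most $5K/12+s\le K$. Fix distinct unit vectors $u_1,\dots,u_M\in\mathbb R^2$, and let $Az$ have the following three blocks:

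$$\Big(2\sum_a\xi_a^{\rm row},\ \sum_aa\,\xi^{\rm row}_a,\ \sum_{\rm marked}l\,\xi^l_{w,i},\ \sum_{\rm marked}i\,\xi^l_{w,i}\Big),\qquad\sum_a(\zeta_a-\xi_a^{\rm row})u_a,$$

$$\Big(\delta\sum_a\theta_{ab}(\zeta_a-\xi_a^{\rm row})-\frac{\delta^2}2\sum_a\theta_{ab}^2\,\xi_a^{\rm row}\Big)_{b\in[k]}.$$

We compute the distance from $x=x_{a,b,l,i}$ to $\Gamma=A(V\cap\Sigma_s)$, writing $r=r_{a,l,i}$. Codes with $t=0$ give squared distance at least $4$, because of the first coordinate.

If $t=1$ and $\|\xi\|_0=q+1+j$, then $\|z\|_0=s+2j+\|\zeta\|_0-1$. Sparsity forces $j=0$, so $\xi$ is a selection and $v\ge0$. It then forces $\zeta=(1+\delta v)e_{a'}$ for some $a'$. Conversely, every such choice is $s$-sparse. These finitely many codes give two kinds of lines in $\Gamma$.

Suppose first that the first block of $Az$ differs from $r$, or that $a'$ differs from the row of $\xi$. As $\delta\to0$, the line $\mathbb RAz$ converges to a line in $\mathbb R^4\times\mathbb R^2\times\{0\}$ that does not contain $(r,0,0)$. Its squared distance from $x$ therefore tends to a limit strictly greater than $1$.

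In the remaining case, $Az=(r,\ \delta vu_a,\ \varphi)$, with $\varphi_{b'}=\delta^2(\theta_{ab'}v-\theta_{ab'}^2/2)$. The squared distance from $x$ to this line is

$$\|r\|^2+1-\frac{(\|r\|^2+\varphi_b)^2}{\|r\|^2+\delta^2v^2+\|\varphi\|^2}=1+\delta^2(v-\theta_{ab})^2+O(\delta^4).$$

The value $v=\theta_{ab}$ is available if and only if $(a,b,l,i)\in T$. Otherwise $(v-\theta_{ab})^2\ge1$.

There are finitely many sets $T$, points and selections. Hence a single sufficiently small $\delta$ ensures that

$$\operatorname{dist}(x,\Gamma)^2<1+\delta^2/2\ \text{ for indices in }T,\qquad\operatorname{dist}(x,\Gamma)^2>1+\delta^2/2\ \text{ otherwise}.$$

By Lemma C.1, the same strict inequalities hold for $f_{D_\tau}(x,0)^2$ when $\tau$ is large. The points are therefore shattered. ∎
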